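# HOW MANY CYCLES OF GENERALIZED LEAST SQUARES? SHARP BOUNDS WHEN THE VARIANCE CAN VANISH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In regular heteroscedastic models, two cycles of generalized least squares do as well, to first order, as knowing the weights. We determine what reweighting can achieve when the variance vanishes. Our model is a straight line with equally spaced design and normal errors. The line crosses zero inside the design, and the standard deviation is proportional to $|\text{mean}|^\theta$ with $\theta>1/2$.

We consider all schemes that see the data through $\ell$ cycles of adaptively chosen linear statistics and a short side message. With these resources fixed, the minimax error in locating the zero has exact order $N^{-\alpha_\ell}$, where $\alpha_1=1/2$ and $\alpha_{\ell+1}=1/2+(\theta-1/2)\min(\alpha_\ell,1)$. For $\theta\le1$, no fixed number of cycles reaches the rate $N^{-\theta}$ given by known weights.

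The bound carries over to estimating $\theta$ by unmodified pseudo-likelihood from an $N^{1/2}$-consistent fit of this kind. If $1/2<\theta<1$, two cycles cannot make the estimate $N^{1/2}$-consistent at all positions of the zero. If $1/2<\theta\le3/4$, no fixed number of cycles can. A simple nonlinear fit restores full efficiency for $1/2<\theta\le1$.

## 1. INTRODUCTION

Let responses follow the power of the mean model

$$Y_i=f(x_i,\beta)+\sigma|f(x_i,\beta)|^\theta\epsilon_i,\qquad i=1,\dots,N,\tag{1.1}$$

with independent standard normal errors. The usual analysis starts from unweighted least squares, estimates the variance function from the residuals, and refits with the estimated weights. We call each fit, including the first, a cycle.

Under regularity conditions the second fit is asymptotically equivalent to the fit with known weights; see Jobson and Fuller (1980) and Carroll and Ruppert (1982). Davidian and Carroll (1987) showed that, for symmetric errors, the efficiency of $\hat\theta$ is monotone in that of the fit. They concluded that one should use at least two cycles, and that further cycles leave the limit distribution unchanged. Carroll, Wu and Ruppert (1988) studied the second order effect of the number of cycles. We ask how far these conclusions extend if the variance need not stay away from zero, even when the weights may be redesigned at will.

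With known weights, small variances can give rates faster than $N^{-1/2}$; see, for example, Sarantsev (2026). For estimated weights the closest work is that of Baby, Das, Nagaraj and Netrapalli (2023), who treat $\theta=1$ with Gaussian covariates in dimension $d$. They iterate regularized weighted least squares, and their bounds on squared error contain the successive powers $1,3/2,7/4,\dots$ of $d/N$. Our upper bound adapts their idea. Their lower bound concerns unrestricted estimators and does not involve the number of cycles. Our main contribution is a matching lower bound for every number of cycles. Bounding the information gained round by round is familiar from adaptive sparse recovery (Price and Woodruff, 2013), although the mechanism here is different.

Our conclusions are as follows. They refer to the straight line of Section 2, with $\theta>1/2$, and to the schemes of Section 3.1.

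**(I).** With $\ell$ cycles of bounded size, the zero of the line can be located at rate $N^{-\alpha_\ell}$ and no faster. For $\theta<1$ the exponents increase to $1/(3-2\theta)$, which is less than the exponent $\theta$ for known weights.

**(II).** Allow $(\log N)^5$ linear statistics per cycle. The number of cycles needed to come within a factor $\log N$ of $N^{-\theta}$ has exact order $\log N/\log\log N$ if $\theta<1$. It is asymptotic to $\log_2\log N$ if $\theta=1$, and is an explicit constant, at least three, if $\theta>1$.

**(III).** For $\theta\le1$ and fixed $\ell\ge2$, the best exponent in the rate of pseudo-likelihood, computed from an $N^{1/2}$-consistent fit, is $\min\{1/2,\,1-2\theta(1-\alpha_\ell)\}$.

**(IV).** The obstacle is the method of fitting. For $\theta\le1$ a nonlinear estimator locates the zero at rate $(\log N)^2/N$, and pseudo-likelihood based on it is as efficient as if $\beta$ were known.

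Section 2 presents the example and two benchmarks. Section 3 defines the methods, and Section 4 states the theorems. Section 5 counts cycles and gives extensions. The proofs are in the appendices.

## 2. AN EXAMPLE: CALIBRATION AT ZERO RESPONSE

In (1.1) take

$$f(x,\beta)=\beta_1(x-\zeta),\qquad x_i=i/N,\qquad \beta_1\ne0,\qquad 1/4\le\zeta\le3/4.\tag{2.1}$$

Estimating $\zeta$ is the calibration problem for mean response zero. It is also the hard part of estimating the weights, which have a pole at $\zeta$.

Dividing the responses by $\beta_1$ changes only the value of $\sigma$, so the theory takes the true slope to be 1. The estimators we construct do not use its value. Write $d_i=x_i-\zeta$. Positive constants $c,C$ may depend on $\theta$ and $\sigma$, and may change from line to line.

The first benchmark is weighted least squares with known weights. By the Gauss–Markov theorem, its fitted value at $\zeta$ is at least as precise as linear interpolation between the two neighboring responses, which has variance at most $\sigma^2N^{-2\theta}$. Its slope is consistent, so it locates $\zeta$ with error $O_p(N^{-\theta})$.

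The second benchmark uses the size of the responses. Among all blocks of $\lceil3\log N\rceil$ consecutive design points, find one that minimizes $\max|Y_i|$. Let $\tilde\zeta$ be its first point.

**Proposition 2.1.** *Let $1/2<\theta\le1$. With probability tending to one, uniformly in $\zeta$, $|\tilde\zeta-\zeta|\le C(\log N)^2/N$. In the same sense, error at most $(\log N)^3/N$ can be attained in $\lceil\log N/\log\log N\rceil$ cycles, each reading $O(\log^4N)$ responses.*

## 3. METHODS OF ESTIMATION

### 3.1 Reweighting methods

*General schemes.* A weighted straight line fit depends on the responses only through $\sum w_iY_i$ and $\sum w_ix_iY_i$. This suggests the following class.

An **$(\ell,q,A)$-scheme** first receives a message, which is an arbitrary function of the data with values in $\{1,\dots,A\}$. In each of $\ell$ cycles it then chooses $q$ vectors $a\in\mathbb R^N$ and observes the corresponding values $a^tY$ exactly. Its choices and its final estimate may be any measurable functions of what it has already seen and of independent randomization. It may know $\theta$, $\sigma$ and $\beta_1$.

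Generalized least squares with known $\theta$ is an $(\ell,2,1)$-scheme. This remains true if the weights are truncated, smoothed or damped by any rule based on earlier fits. If $\theta$ is estimated at each cycle, by any method, and rounded to one of $G$ values, we obtain an $(\ell,2,G^\ell)$-scheme.

*Weights with a floor.* Choose $K\ge2$, and define

$$h_0=1,\qquad s_k=KN^{-1/2}h_{k-1}^{\theta-1/2},\qquad h_k=\min\{1,\max(s_k,4/N)\}.\tag{3.1}$$

The first cycle is unweighted. Let $\hat\zeta_k$ be the zero of the $k$th fitted line, truncated to $[0,1]$. Cycle $k+1$ uses the weights

$$w_i=(h_k+|x_i-\hat\zeta_k|)^{-2\theta}.\tag{3.2}$$

Every cycle uses all the data. Section 5.2 removes the need to know $\theta$.

### 3.2 Pseudo-likelihood

Given a fitted line $\hat\beta_1(x-u)$ whose zero $u$ is not a design point, let $r_i$ be its residuals. Put $\nu_i=\log|x_i-u|$, with average $\bar\nu$. Pseudo-likelihood maximizes the normal likelihood in $(\sigma,\theta)$ with the line held fixed. After $\sigma$ is eliminated, $\hat\theta$ minimizes the convex function

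$$t\longmapsto\sum_i r_i^2\exp\{-2t(\nu_i-\bar\nu)\}.\tag{3.3}$$

## 4. AN ASYMPTOTIC THEORY OF REWEIGHTING

Define the nondecreasing sequence

$$\alpha_0=0,\qquad \alpha_{k+1}=\tfrac12+(\theta-\tfrac12)\bar\alpha_k,\qquad \bar\alpha_k=\min(\alpha_k,1).\tag{4.1}$$

For $1/2<\theta\le1$ this gives $\alpha_\ell=\{1-(\theta-1/2)^\ell\}/(3-2\theta)$.

### 4.1 A lower bound for all schemes

The lower bound needs neither a straight line nor equal spacing. Suppose that

$$Y_i=\mu_i(\zeta)+\sigma|x_i-\zeta|^\theta\epsilon_i,\qquad |\mu_i(u)-\mu_i(v)|\le|u-v|,\tag{4.2}$$

with errors as in (1.1). Suppose also that every interval $I$ contains at most $B(1+N|I|)$ design points, where $B\ge1$. Model (2.1) has $B=1$.

**Theorem 4.1.** *Under these assumptions, let $\theta>1/2$ and let $\zeta$ be uniform on $[1/4,3/4]$. There are constants $c=c(\theta,\sigma)>0$ and $D=D(\theta,\ell)$ such that, for all $N$ and $0<\eta<1$, every $(\ell,q,A)$-scheme satisfies*

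$$P\left\{|\hat\zeta-\zeta|\le\Big(\frac{c\eta}{\ell qAB}\Big)^{D}N^{-\alpha_\ell}\right\}\le\eta.$$

*If $\theta\le1$, one may take $D=4\ell+2$.*

The idea is that a linear statistic can benefit from the most precise observations only by concentrating its coefficients near $\zeta$. A linear space of low dimension contains such concentrated vectors for only a few locations, and these must be chosen before the cycle begins. The proof also accounts for the information that the statistics carry through their variances.

### 4.2 Attaining the bound

**Theorem 4.2.** *In model (2.1), let $\theta>1/2$ and $2\le K\le N^{1/2}/2$. Uniformly in $\zeta$, the weights (3.2) give*

$$P\{|\hat\zeta_\ell-\zeta|>K^{D'}N^{-\alpha_\ell}\}\le C\ell/K^2.$$

*Here $D'$ depends only on $\theta$ and $\ell$, and $D'=2$ if $\theta\le1$.*

Thus, for fixed $\ell$, $q\ge2$ and $A$, the minimax error at any fixed confidence level has exact order $N^{-\alpha_\ell}$.

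### 4.3 The effect of the fit on pseudo-likelihood

We write $X\le N^{a+o_p(1)}$ if $P(X\le N^{a+\eta})\to1$ for every $\eta>0$, and similarly for lower bounds. Let

$$\lambda(x)=\log|x-\zeta|-\int_0^1\log|y-\zeta|\,dy,\qquad V=\int_0^1\lambda^2(x)\,dx.$$

**Theorem 4.3.** *In model (2.1), let $1/2<\theta\le1$, and compute $\hat\theta$ from any $N^{1/2}$-consistent fit $\hat\beta_1(x-u)$. Fix $1/2\le\alpha<1$ and put $\gamma=1-2\theta(1-\alpha)$.*

*(a) Suppose that $|u-\zeta|\ge N^{-\alpha-o_p(1)}$ and $\gamma<1/2$. Then*

$$\theta-\hat\theta\ge N^{-\gamma-o_p(1)}.$$

*In this part $\zeta$ may be fixed or uniform on $[1/4,3/4]$.*

*(b) Suppose that $|u-\zeta|\le N^{-\alpha+o_p(1)}$, that $u$ is midway between two adjacent design points, and that $\gamma>0$. Then $|\hat\theta-\theta|\le N^{-\min(\gamma,1/2)+o_p(1)}$. If $\gamma>1/2$, then*

$$N^{1/2}(\hat\theta-\theta)\Rightarrow\mathcal N\{0,(2V)^{-1}\}.\tag{4.3}$$

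The variance in (4.3) is the information bound for $\theta$ when $\beta$ is known and $\sigma$ is unknown. The midpoint condition can be met by moving $u$ at most $1/N$.

By Proposition 2.1, the line through $\tilde\zeta$, so adjusted and given the least squares slope, yields (4.3) for every $1/2<\theta\le1$. This is conclusion (IV).

## 5. APPLICATIONS AND FURTHER RESULTS

### 5.1 Cycles needed to match known weights

In model (2.1), consider schemes with $q,A\le(\log N)^5$. Let $\ell_N$ be the least number of cycles with which some such scheme has $P(|\hat\zeta-\zeta|\le N^{-\theta}\log N)\ge1/2$ for every $\zeta$.

**Corollary 5.1.** *As $N\to\infty$:*

*(a) if $1/2<\theta<1$, then $\ell_N\asymp\log N/\log\log N$;*

*(b) if $\theta=1$, then $\ell_N\sim\log_2\log N$;*

*(c) if $\theta>1$, then eventually $\ell_N=1+\min\{k:\alpha_k\ge1\}$.*

The number in (c) is at least three, with equality exactly when $\theta\ge3/2$. The upper bounds in (b) and (c) use the weights (3.2). The upper bound in (a) uses the search of Proposition 2.1.

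### 5.2 Unknown $\theta$

Let $R(a)$ be the sum of the squared unweighted residuals over $|x_i-\hat\zeta_1|\le a$. Round

$$\tfrac12\log_2\{R(1/5)/R(1/10)\}-\tfrac12\tag{5.1}$$

to the nearest multiple of $1/\log N$ in $[0,\log N]$. Use the result in place of $\theta$ in (3.1) and (3.2), with $K=\log N$. This is a scheme with $q=2$ and $A=O(\log^2N)$, and it uses no unknown parameters.

**Proposition 5.2.** *In model (2.1), for fixed $\ell$ and $\theta>1/2$, this fit is $N^{1/2}$-consistent and $|\hat\zeta_\ell-\zeta|\le N^{-\alpha_\ell+o_p(1)}$.*

### 5.3 Cycles needed for variance function estimation

Put $\gamma_\ell=1-2\theta(1-\alpha_\ell)$. Combining Theorem 4.3 with Theorem 4.1, taking $\eta=1/\log N$, and with Proposition 5.2 gives the following.

**Corollary 5.3.** *In model (2.1), fix $1/2<\theta\le1$ and $\ell\ge2$.*

*(a) Suppose that $\gamma_\ell<1/2$ and that $\zeta$ is uniform on $[1/4,3/4]$. Every $N^{1/2}$-consistent fit produced by an $(\ell,q,A)$-scheme with $qA=N^{o(1)}$ gives $\theta-\hat\theta\ge N^{-\gamma_\ell-o_p(1)}$. In particular, $N^{1/2}(\hat\theta-\theta)\to-\infty$ in probability.*

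*(b) For every $\zeta$, the fit of Section 5.2, with its zero moved to the nearest midpoint, gives $|\hat\theta-\theta|\le N^{-\min(\gamma_\ell,1/2)+o_p(1)}$. If $\gamma_\ell>1/2$, it gives (4.3).*

The sequence $\gamma_\ell$ is strictly increasing, and

$$\gamma_2-\tfrac12=(\theta-\tfrac12)(\theta-1),\qquad \lim_{\ell\to\infty}\gamma_\ell-\tfrac12=\frac{(2\theta-1)(4\theta-3)}{6-4\theta}.$$

Hence two cycles are too few throughout $1/2<\theta<1$, and every fixed number is too few for $1/2<\theta\le3/4$. For $3/4<\theta\le1$ finitely many suffice, but the number required tends to infinity as $\theta\downarrow3/4$. Table 1 gives some values.

### 5.4 Other models

*Positive means.* Theorem 4.1 applies to $\mu_i(\zeta)=|x_i-\zeta|$, so the lower bound does not depend on a change of sign.

*An additive variance component.* Theorem 4.1 remains true if a constant $\tau^2$ is added to every variance, since a randomized scheme can simulate the extra noise.

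*Random designs.* For independent design points with bounded density, the spacing condition holds with $B=O(\log N)$ with probability tending to one. Indeed, the chance that some cell $[j/N,(j+1)/N)$ contains $k$ or more points is at most $NC^{k-1}/k!$.

This covers the multiplicative noise model $Y=(w^tX)(1+\epsilon)$ of Baby et al. (2023) for $d\ge2$. Take $w=(1,-\zeta,0,\dots,0)^t$ and divide $Y$ by the second coordinate of $X$. The result is (4.2) with $\theta=1$ and a Cauchy design. For fixed $d$ and $\ell$, no scheme with $qA=N^{o(1)}$ therefore estimates the direction of $w$ at a minimax rate faster than $N^{-1+2^{-\ell}-o(1)}$.

## 6. DISCUSSION

In the regular theory, preliminary weights need only be consistent. In our example each cycle is limited by the accuracy with which the previous cycles located the pole of the weights. For $1/2<\theta<1$ the resulting recursion stops short of the rate for known weights, and no choice of weights within our class removes the gap in a fixed number of cycles.

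The lower bounds have limits. They do not cover joint maximum likelihood, robust fits, or weights that use an unrounded nonlinear statistic. Some restriction of this kind is necessary, since one unrestricted real number could communicate $\tilde\zeta$. Corollary 5.3(a) concerns (3.3) itself, and does not apply to versions that trim observations near the fitted zero. Finally, our results are compatible with those of Davidian and Carroll, which assume regularity. They show that some condition on small variances is needed for the two-cycle conclusion.

## APPENDIX A. PROOFS OF THE THEOREMS

For $a\in\mathbb R^N$, let $|a|_1$ and $|a|_2$ be the usual norms, and put $\|a\|_u^2=\sum a_i^2|x_i-u|^{2\theta}$. Summing over intervals of length $h$ and using $2\theta>1$ gives

$$\sum_{|x_i-u|>h}|x_i-u|^{-2\theta}\le J(h):=C_\theta B(1+Nh)h^{-2\theta}.$$

Call $u$ **$h$-regular** for a subspace $S$ if every $a\in S$ satisfies

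$$|a|_1\le2J(h)^{1/2}\|a\|_u,\qquad h^\theta|a|_2\le2\|a\|_u.\tag{A.1}$$

**Lemma A.1.** *If $\dim S\le n$, the points that are not $h$-regular form a set of Lebesgue measure at most $10nh$. Each such point is within $h$ of a design point.*

**Proof.** Let $I_u=\{i:|x_i-u|\le h\}$. By Cauchy–Schwarz, $\sum_{i\notin I_u}|a_i|\le J(h)^{1/2}\|a\|_u$. A vector violating the first inequality therefore has more than half of its $\ell_1$ mass on $I_u$.

Take such vectors $a^{(j)}$ at points $u_j$ that are pairwise more than $2h$ apart. The sets $I_{u_j}$ are disjoint, so a relation $\sum_jc_ja^{(j)}=0$ would give

$$\sum_j|c_j|\sum_{i\in I_{u_j}}|a_i^{(j)}|\le\sum_j\sum_{k\ne j}|c_k|\sum_{i\in I_{u_j}}|a_i^{(k)}|\le\sum_k|c_k|\sum_{i\notin I_{u_k}}|a_i^{(k)}|.$$

This forces all $c_j=0$. There are thus at most $n$ such points. The intervals of radius $2h$ about a maximal family cover all violations, and have total length at most $4nh$.

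A vector violating the second inequality has $\sum_{i\notin I_u}a_i^2\le h^{-2\theta}\|a\|_u^2<|a|_2^2/4$. The orthogonal projection $\Pi$ on $S$ satisfies $\Pi_{ii}\ge a_i^2/|a|_2^2$, so $\sum_{i\in I_u}\Pi_{ii}>3/4$. Since $\operatorname{tr}\Pi\le n$, the same covering argument gives measure at most $16nh/3$.

In both cases $I_u$ is nonempty. □

**Proof of Theorem 4.1.** It suffices to treat $A=1$. A scheme with a message returns the output of one of $A$ schemes without a message, and we may apply the result to each with $\eta/A$.

Condition on the randomization. Dropping redundant statistics and supplying extra ones, we may assume that the vectors used in the first $k$ cycles are a basis of a space $S_k$ of dimension $\min(kq,N)$. Let $T_k$ be the list of observed values. The space $S_{k+1}$ is determined by $T_k$. Put $n=\ell q$ and $\Lambda=2n/\eta$. We ignore the finitely many parameter values equal to design points.

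*Step 1: the likelihood.* Each vector is a function of earlier observations. Hence the conditional law of the next statistic given the earlier ones is the normal law computed as though the realized vectors had been fixed. Multiplying these conditional densities shows that the density $\mathcal L_k(u)$ of $T_k$ under $\zeta=u$ is the ordinary multivariate normal density for those vectors. Its quadratic form $Q_k(u)$ satisfies

$$Q_k(u)^{1/2}=\sup_{0\ne a\in S_k}\frac{|a^t\{Y-\mu(u)\}|}{\sigma\|a\|_u}.\tag{A.2}$$

The successive standardized innovations are independent standard normal variables. Thus $Q_\ell(\zeta)$ is chi-squared with at most $n$ degrees of freedom. Since $Q_k\le Q_\ell$, Markov's inequality gives

$$P\{\max_kQ_k(\zeta)>\Lambda\}\le\eta/2.\tag{A.3}$$

*Step 2: the scales.* Put $\omega=c\eta/(nB)$, where $c$ will be small. Define

$$b_0=0,\qquad b_k=\max(\theta,1)(b_{k-1}+2)+2,$$

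$$\delta_k=\omega^{b_k}N^{-\alpha_k},\qquad \rho_k=\omega^{b_k+2}N^{-\bar\alpha_k}.$$

For $k\ge1$ we have

$$\delta_k/\rho_{k-1}\le\omega^2,\qquad \delta_k^2J(\rho_{k-1})\le CB\omega^4.\tag{A.4}$$

The first bound uses $\alpha_k\ge\bar\alpha_{k-1}$. For the second, (4.1) shows that the powers of $N$ in $\delta_k^2\rho_{k-1}^{-2\theta}$ and $N\delta_k^2\rho_{k-1}^{1-2\theta}$ are $\bar\alpha_{k-1}-1$ and $0$. Both powers of $\omega$ are at least 4.

*Step 3: the posterior is spread out.* Let $G_k$ be the set of $u\in[1/4,3/4]$ that are $\rho_{k-1}$-regular for $S_k$ and satisfy $Q_k(u)\le\Lambda$. This set is determined by $T_k$. Take $u\in G_k$ and $|v-u|\le\delta_k$.

For $y,y'\ge0$ with $|y-y'|\le\delta\le h$,

$$|y^\theta-y'^\theta|\le C(\delta/h)^{1/2}(y^\theta+h^\theta).$$

This follows from subadditivity if $1/2<\theta\le1$, and from the mean value theorem if $\theta>1$. Together with (A.1) and (A.4), it shows that for small enough $c$, every $a\in S_k$ satisfies

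$$\big|\|a\|_v-\|a\|_u\big|\le\frac{\|a\|_u}{4\Lambda},\qquad |a^t\{\mu(v)-\mu(u)\}|\le\delta_k|a|_1\le\frac{\sigma\|a\|_u}{\Lambda^{1/2}}.$$

On passing from $u$ to $v$, the square root of the covariance determinant therefore grows by a factor at most $\{1+1/(4\Lambda)\}^n\le e^{1/4}$. By (A.2),

$$Q_k(v)\le\frac{\{Q_k(u)^{1/2}+\Lambda^{-1/2}\}^2}{\{1-1/(4\Lambda)\}^2}\le\{Q_k(u)+3\}(1+1/\Lambda)\le Q_k(u)+7.$$

Hence $\mathcal L_k(v)\ge e^{-4}\mathcal L_k(u)$. Such $v$ fill a subset of $[1/4,3/4]$ of length at least $\delta_k$, so the posterior density on $G_k$ is at most $e^4/\delta_k$. For any set $E$ determined by $T_k$ and of measure at most $m$, it follows that

$$P(\zeta\in G_k\cap E)\le e^4m/\delta_k.\tag{A.5}$$

This also holds for $k=0$, with $G_0=[1/4,3/4]$.

*Step 4: passing to the next cycle.* For $0\le k<\ell$, let $E_k$ be the set of points that are not $\rho_k$-regular for $S_{k+1}$. It is determined by $T_k$.

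If $\alpha_k\le1$, then $\rho_k=\omega^2\delta_k$. Lemma A.1 and (A.5) give $P(\zeta\in G_k\cap E_k)\le10e^4n\omega^2$.

If $\alpha_k>1$, then $\rho_k\le\omega^2/N$. There are at most $2BN$ design points in $[0,1]$, so the last assertion of Lemma A.1 gives $P(\zeta\in E_k)\le8B\omega^2$.

Considering the first $k$ for which $\zeta\notin G_k$, and using (A.3), we obtain

$$P(\zeta\notin G_\ell)\le\eta/2+\ell(10e^4n+8B)\omega^2.$$

Finally, apply (A.5) to the interval of radius $\omega^2\delta_\ell$ about $\hat\zeta$. For small $c$,

$$P(|\hat\zeta-\zeta|\le\omega^2\delta_\ell)\le P(\zeta\notin G_\ell)+2e^4\omega^2\le\eta.$$

Take $D=b_\ell+2$. If $\theta\le1$, then $b_\ell=4\ell$. □

**Proof of Theorem 4.2.** Fix $4/N\le h\le1$. Put

$$z_i=(1,d_i)^t,\qquad w_i(u)=(h+|x_i-u|)^{-2\theta},\qquad M=\sum w_i(\zeta)z_iz_i^t,$$

$$U(u)=\sigma M^{-1/2}\sum w_i(u)z_i|d_i|^\theta\epsilon_i.$$

For $|u-\zeta|\le h$ we have $w_i(u)\asymp w_i(\zeta)$ and, almost everywhere, $|w_i'(u)|\le Cw_i(\zeta)/h$. Since $w_i(\zeta)|d_i|^{2\theta}\le1$, it follows that $E|U(u)|_2^2\le C$ and $E|U'(u)|_2^2\le C/h^2$. Therefore

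$$E\sup_{|u-\zeta|\le h}|U(u)|_2^2\le2E|U(\zeta)|_2^2+4h\int_{\zeta-h}^{\zeta+h}E|U'(u)|_2^2\,du\le C.$$

Write the error of the line fitted with weights $w_i(u)$ as $g_0+g_1(x-\zeta)$. The normal equations give $g^tMg\le C|U(u)|_2^2$.

All the weights are bounded below, so $g^tMg\ge cNg_1^2$. On one side of $\zeta$ we have $|g_0+g_1d_i|\ge|g_0|$. That side contains at least $Nh/8$ design points within $h/4$ of $\zeta$, so also $g^tMg\ge cNh^{1-2\theta}g_0^2$. Thus

$$E\sup_{|u-\zeta|\le h}\{Nh^{1-2\theta}g_0^2+Ng_1^2\}\le C.\tag{A.6}$$

The same bound, with $h=1$, holds for the unweighted fit.

Apply (A.6) with the nonrandom value $h=h_{k-1}$. Outside an event of probability $C/K^2$, we have $|g_0|\le s_k/2$ and $|g_1|\le KN^{-1/2}\le1/2$ for all $|u-\zeta|\le h_{k-1}$. The fitted zero then has error $|g_0/(1+g_1)|\le s_k$, and after truncation its error is also at most $h_k$. By induction,

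$$P(|\hat\zeta_\ell-\zeta|>s_\ell)\le C\ell/K^2.$$

From (3.1), $s_k\le K^{D'_k}N^{-\alpha_k}$ and $h_k\le K^{D'_k}N^{-\bar\alpha_k}$, where $D'_0=2$ and $D'_{k+1}=\max\{2,1+(\theta-1/2)D'_k\}$. For $\theta\le1$, every $D'_k$ equals 2. □

**Proof of Theorem 4.3.** Define

$$\Psi(t)=\sum(\nu_i-\bar\nu)r_i^2|x_i-u|^{-2t}.$$

By convexity of (3.3), $\Psi(t)>0$ implies $\hat\theta>t$, and $\Psi(t)<0$ implies $\hat\theta<t$. We use nonrandom values $t=t_N$ with $|t-\theta|\le1/\log N$.

Put $\delta=|u-\zeta|$, $\Delta=\hat\beta_1-1$ and $\rho=2\delta+1/N$. All three are $O_p(N^{-1/2})$. We work on the event $\max|\epsilon_i|\le\log N$, whose probability tends to one. The bounds below are uniform in $\zeta$.

*An expansion.* Suppose first that $\min_i|x_i-u|\ge N^{-10}$. Comparing sums with integrals gives

$$\bar\nu=\int_0^1\log|x-\zeta|\,dx+O(\rho\log N).$$

The residuals are $r_i=\sigma|d_i|^\theta\epsilon_i-\Delta d_i+\hat\beta_1(u-\zeta)$. For $|d_i|>\rho$ we have $|x_i-u|/|d_i|=1+O(\rho/|d_i|)$, and this ratio lies in $[1/2,3/2]$. Because $\theta\le1$, the $i$th term of $\Psi(t)$ is then

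$$|d_i|^{2(\theta-t)}\lambda(x_i)\big(\sigma\epsilon_i-\Delta d_i|d_i|^{-\theta}\big)^2+O(\rho\log^3N/|d_i|).$$

Here $|d_i|^{2(\theta-t)}\asymp1$. The remainders sum to $O(N\rho\log^4N)$. Extending the sum of the leading terms to all $|d_i|>1/N$ costs $O(N\rho\log^3N)$. In the extended sum, the terms involving $\Delta$ contribute $\Delta O_p(N^{1/2})+\Delta^2O(N)=O_p(1)$.

A Taylor expansion in $\theta-t$ gives

$$\sum_{|d_i|>1/N}\lambda(x_i)|d_i|^{2(\theta-t)}=2VN(\theta-t)\{1+o(1)\}+O(\log N).$$

Let $Z=\sum_{|d_i|>1/N}\lambda(x_i)|d_i|^{2(\theta-t)}(\epsilon_i^2-1)$. Then $EZ^2=O(N)$, and for fixed $\zeta$ Lyapunov's theorem gives $N^{-1/2}Z\Rightarrow\mathcal N(0,2V)$. We have shown that

$$\Psi(t)=\sigma^2\big[2VN(\theta-t)\{1+o(1)\}+Z\big]-W+O_p(N\rho\log^4N),\tag{A.7}$$

where

$$W=\sum_{|d_i|\le\rho}(\bar\nu-\nu_i)r_i^2|x_i-u|^{-2t}.$$

With probability tending to one, every factor $\bar\nu-\nu_i$ in $W$ lies between 1 and $C\log N$.

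*Part (b).* The midpoint condition gives $\sum|x_i-u|^{-2t}\le CN^{2\theta}$. The residuals in $W$ satisfy $|r_i|\le C\rho^\theta\log N$. Hence

$$W\le C(N\rho)^{2\theta}\log^3N\le N^{1-\gamma+o_p(1)}.$$

The remainder in (A.7) is also at most $N^{1-\gamma+o_p(1)}$, since $N\rho\le(N\rho)^{2\theta}$. For small $\eta>0$, the first term of (A.7) determines the sign of $\Psi$ at $t=\theta\pm N^{-\min(\gamma,1/2)+\eta}$. This proves the rate.

If $\gamma>1/2$, then for each fixed $y$,

$$\sigma^{-2}N^{-1/2}\Psi(\theta+yN^{-1/2})\Rightarrow\mathcal N(-2Vy,2V).$$

The sign relation between $\Psi$ and $\hat\theta$ now gives (4.3).

*Part (a).* Fix a small $\eta>0$ and an integer $L>2/\eta$. Take $t=\theta-N^{-\gamma-5\eta}$, which is allowed because $\gamma\ge1-\theta\ge0$.

The bound on the normal density gives $P(|Y_i|<\sigma b|d_i|^\theta)\le b$ for every $b>0$. By independence and union bounds, the following hold with probability tending to one:

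- every run of $L$ consecutive indices contains one with $|Y_i|\ge\sigma N^{-\eta}|d_i|^\theta$;
- every index has $|Y_i|\ge\sigma N^{-2}|d_i|^\theta$.

By hypothesis we may also assume $\delta\ge N^{-\alpha-\eta}$. The $L$ design points nearest $u$ then satisfy $\delta/2\le|d_i|\le\rho$, and their fitted values are $O(1/N)$. Since $\alpha\theta+2\eta<1$ for small $\eta$, one of them has $|r_i|\ge cN^{-\alpha\theta-2\eta}$.

If $\min_i|x_i-u|\ge N^{-10}$, it follows that $W\ge c_\eta N^{1-\gamma-4\eta}$. The other terms of (A.7) are $O(N^{1-\gamma-5\eta})+O_p(N^{1/2}\log^4N)$. Since $\gamma<1/2$, they are of smaller order for small $\eta$, and $\Psi(t)<0$.

Otherwise some $|x_j-u|<N^{-10}$. Then $|r_j|\ge cN^{-3}$, so $r_j^2|x_j-u|^{-2t}\ge cN^4$. The corresponding quantities for $i\ne j$ sum to $O(N^3)$. Also $\bar\nu=\nu_j/N+O(1)$, so $\nu_j-\bar\nu\le-|\nu_j|/2$, while $\nu_i-\bar\nu\le|\nu_j|$ for every $i$. Again $\Psi(t)<0$.

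Thus $P(\hat\theta<\theta-N^{-\gamma-5\eta})\to1$ for every small $\eta$. □

## APPENDIX B. PROOFS OF THE REMAINING RESULTS

**Proof of Proposition 2.1.** Let $L=\lceil3\log N\rceil$. For a block $I$ put $m(I)=\max_{i\in I}|Y_i|$ and $d(I)=\min_{i\in I}|d_i|$.

We have $P(|Y_i|<\sigma|d_i|^\theta/2)<0.4$ and $N(0.4)^L\to0$. Also $\max|\epsilon_i|\le2(\log N)^{1/2}$ with probability tending to one. Hence, with probability tending to one, all blocks satisfy

$$\sigma d(I)^\theta/2\le m(I)\le C(\log N)^{1/2}\{d(I)+L/N\}^\theta.$$

On this event, since $2\theta>1$,

$$m(I)\le m(I')\quad\text{implies}\quad d(I)\le C\log N\,\{d(I')+L/N\}.\tag{B.1}$$

Taking $I'$ nearest to $\zeta$ proves the first claim.

For the second, suppose that $\zeta$ is known to lie in a subinterval of $[1/4,3/4]$ of length $h$. Place $\lceil\log^3N\rceil$ equally spaced points in it, and read the block starting at the design point nearest each. By (B.1), the block with least $m(I)$ starts within $C(h/\log^2N+\log^2N/N)$ of $\zeta$. For large $N$ this confines $\zeta$ to a known interval of length $\max(h/\log N,\ \log^3N/N)$. Repeat $\lceil\log N/\log\log N\rceil$ times. □

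**Proof of Corollary 5.1.** Let $\theta\le1$. Theorem 4.1 with $\eta=1/4$ shows that a successful scheme with $\ell\le\log N$ must satisfy

$$(\theta-\alpha_\ell)\log N\le C\ell\log\log N.\tag{B.2}$$

For $\theta<1$ we have $\theta-\alpha_\ell\ge(2\theta-1)(1-\theta)/(3-2\theta)>0$. This gives the lower bound in (a). Proposition 2.1 gives the upper bound, since a single response is a linear statistic.

For $\theta=1$ we have $1-\alpha_\ell=2^{-\ell}$, and (B.2) gives $\ell\ge\{1-o(1)\}\log_2\log N$. Conversely, apply Theorem 4.2 with $\ell=\lceil\log_2\log N\rceil$ and $K^2=(\log N)/e$. Then $K^2N^{-\alpha_\ell}\le(\log N)/N$ and $\ell/K^2\to0$.

For $\theta>1$, the sequence $\alpha_k$ increases by at least $\min(1/2,\theta-1)$ at each step until it reaches or passes 1. Moreover, $\alpha_\ell=\theta$ if $\alpha_{\ell-1}\ge1$, and $\alpha_\ell<\theta$ otherwise. Part (c) follows from Theorem 4.1 and from Theorem 4.2 with a large fixed $K$. □

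**Proof of Proposition 5.2.** The unweighted line has uniform error $O_p(N^{-1/2})$. The window defining $R(a)$ differs from the window centered at $\zeta$ only within $O_p(N^{-1/2})$ of its endpoints. For $a=1/5$ and $a=1/10$, therefore,

$$N^{-1}R(a)=\frac{2\sigma^2a^{2\theta+1}}{2\theta+1}+O_p(N^{-1/2}).$$

Thus (5.1) equals $\theta+O_p(N^{-1/2})$. With probability tending to one, its rounded value is one of at most three nonrandom numbers $t$ with $|t-\theta|\le1/\log N$.

For each such $t$ and each $h\in[4/N,1]$, replacing $\theta$ by $t$ changes the weights, their derivative bounds and $h^{\theta-1/2}$ by bounded factors. The proof of Theorem 4.2 therefore applies, and for fixed $\ell$ the value of $s_\ell$ changes by a bounded factor. A union bound over the three values, with $K=\log N$, proves the stated rate. Applying (A.6) in the last cycle gives $g_0,g_1=O_p(N^{-1/2})$, so the fit is $N^{1/2}$-consistent. □

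## Table 1

*Optimal exponents for locating the zero. The last column is the least fixed number of cycles giving (4.3), from Corollary 5.3. Known weights give exponent $\theta$.*

| $\theta$ | $\alpha_1$ | $\alpha_2$ | $\alpha_3$ | $\alpha_4$ | $\lim\alpha_\ell$ | Cycles for (4.3) |
|---|---|---|---|---|---|---|
| 0.60 | 0.500 | 0.550 | 0.555 | 0.556 | 0.556 | no fixed number |
| 0.75 | 0.500 | 0.625 | 0.656 | 0.664 | 0.667 | no fixed number |
| 0.76 | 0.500 | 0.630 | 0.664 | 0.673 | 0.676 | 4 |
| 0.90 | 0.500 | 0.700 | 0.780 | 0.812 | 0.833 | 3 |
| 1.00 | 0.500 | 0.750 | 0.875 | 0.938 | 1.000 | at most 3 |
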